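\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Blaschke--Santal\'o diagram of the volume, the diameter, and the Cheeger constant: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Fattah's description of the Blaschke--Santal\'o diagram of the volume, the diameter, and the Cheeger constant in $\mathbb R^m$, $m\ge2$. The main observation is that two convex bodies of unit volume can be joined, after a rigid motion, by a path along which the volume is constant and the diameter is affine. The absence of holes in the diagram then follows from the intermediate value theorem. We also prove the continuity, the strict monotonicity, the growth rates and the behavior near the ball of the boundary functions, without symmetrization or regularity of Cheeger sets.
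\end{abstract}

\section{Introduction and main results}

Fix $m\ge2$. To a bounded open set or a convex body $\Omega\subset\mathbb R^m$ one associates its Cheeger constant
\[
h(\Omega):=\inf\left\{\frac{P(E)}{|E|}:\ E\subset\Omega\text{ measurable},\ |E|>0\right\},
\]
where $|\cdot|$ is the volume and $P$ is the perimeter in the sense of De Giorgi. Minimizers are known as Cheeger sets. The problem goes back to \cite{Cheeger} and is surveyed in \cite{Leonardi}. For convex bodies, the Cheeger set is convex \cite{AC}, and in the plane it can be described by means of inner parallel sets \cite{KLR}.

Since $h$ can seldom be computed, one would like to know which values it can take when simpler quantities are prescribed. This information is recorded in a Blaschke--Santal\'o diagram, named after \cite{Blaschke,Santalo}. See \cite{BGM,DHP} for diagrams of geometric functionals, \cite{FL} for the first Dirichlet eigenvalue, and \cite{FtouhiComplete,FMP} for the Cheeger constant of planar sets.

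Fattah \cite{Fattah} recently treated, in every dimension, the case where the volume and the diameter $D$ are prescribed. Write $\mathcal O_1^m$ and $\mathcal K_1^m$ for the bounded open sets and the convex bodies of $\mathbb R^m$ having unit volume, and put
\[
\mathring{\mathcal D}_m:=\{(D(\Omega),h(\Omega)):\Omega\in\mathcal O_1^m\},
\qquad
\mathcal D_m:=\{(D(K),h(K)):K\in\mathcal K_1^m\}.
\]
Throughout, $B$ is the ball of unit volume centered at the origin, $d_0:=D(B)$ and $h_0:=h(B)$. Our purpose is to give simpler proofs of the two theorems of \cite{Fattah}. The first one concerns open sets.

\begin{theorem}[The diagram of open sets, \cite{Fattah}]\label{thm:open}
One has
\[
\mathring{\mathcal D}_m=\{(d_0,h_0)\}\cup\bigl((d_0,+\infty)\times(h_0,+\infty)\bigr).
\]
\end{theorem}

The second one, which is the main result, concerns convex bodies.

\begin{theorem}[The diagram of convex bodies, \cite{Fattah}]\label{thm:convex}
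For $x\ge d_0$, let $f(x)$ and $g(x)$ be the infimum and the supremum of $h$ over $\{K\in\mathcal K_1^m:D(K)=x\}$. Then:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\mathcal D_m=\{(x,y):x\ge d_0,\ f(x)\le y\le g(x)\}$;
\item both $f$ and $g$ are continuous on $[d_0,+\infty)$;
\item $f$ increases strictly on $[d_0,+\infty)$;
\item so does $g$ when $m=2$;
\item for some positive dimensional constants $c_m,C_m$ and all $x\ge d_0$,
\[
c_mx^{1/(m-1)}\le f(x)\le g(x)\le C_mx^{m-1},
\]
and neither exponent can be improved;
\item the right derivative $f'_+(d_0)$ exists and equals $0$.
\end{enumerate}
\end{theorem}

The longest part of the proof in \cite{Fattah} is that of (i), which uses a winding number argument in the spirit of Ftouhi and Lamboley \cite{FL}. Two bodies of equal diameter are joined by their Minkowski combinations, rescaled to unit volume. The rescaling changes the diameter, so the resulting curve in the diagram need not be vertical. One must then close it into a loop, estimate uniformly how such loops depend on the bodies, and follow their index around a hypothetical hole as they are pushed to infinity.

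We restore the volume differently. After aligning diametral segments of the two bodies, we contract their Minkowski combinations \emph{only in the directions orthogonal to these segments}. This does not affect the diameter (Lemma~\ref{lem:path}), so the curve is vertical and (i) is immediate. The same lemma provides the competitors needed for (ii). Aligned diameters and linear maps adapted to them already occur in \cite{Fattah}, where they serve to locate and move the loops; our contribution is to use such a map as the normalization. Filling a diagram by paths along which two functionals stay constant is a familiar idea, see \cite{BGM,DHP,FtouhiNumerical}.

As in \cite{FL,Fattah}, we deduce (iii) and (iv) from the absence of local extrema of $h$ other than balls. In \cite{Fattah}, local minimizers are excluded by continuous Steiner symmetrization together with the uniqueness and $C^{1,1}$ regularity of the Cheeger set. Here we either shrink the body towards its Cheeger set or add a small ball to it (Lemma~\ref{lem:min}). For local maximizers, \cite{Fattah} quotes \cite[Proposition~4.10]{FtouhiParallel}, which rests on a monotonicity theorem for parallel bodies, a separate treatment of tangential bodies, and a perturbation lemma for the perimeter from \cite{FL}. We replace this chain by one application of the Brunn--Minkowski inequality (Lemma~\ref{lem:max}). That lemma is a strict variant of a result of Faifman and Polterovich \cite[Proposition~2.19]{FP}.

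Beyond textbook material, we quote only the two facts from \cite{AC,KLR} mentioned in the first paragraph. They are stated in Subsection~\ref{subsec:notation}, are used only for (iii) and (iv) respectively, and also underlie the original proof.

Theorem~\ref{thm:open} is proved in Section~\ref{sec:open}. Section~\ref{sec:lemmas} contains the background and the three lemmas, from which Theorem~\ref{thm:convex} is derived in Section~\ref{sec:convex}.

\section{Proof of Theorem \ref{thm:open}: bounded open sets}\label{sec:open}

We start with two standard lower bounds for $h$. The isoperimetric inequality states that $P(E)\ge P(B)|E|^{1-1/m}$ for $0<|E|<\infty$, with equality only when $E$ is a ball up to a null set \cite{Maggi}. It gives
\begin{equation}\label{eq:FK}
h(\Omega)\ge h_0=P(B)=2m/d_0\qquad\text{whenever }|\Omega|=1.
\end{equation}
Next, let $V$ be a vector field, smooth near $\overline\Omega$, with $|V|\le1$ and $\operatorname{div}V=y$ on $\overline\Omega$. By the Gauss--Green formula, $y|E|\le P(E)$ for all $E\subset\Omega$, so that $h(\Omega)\ge y$. The choice $V(z)=(2z_1/w)e_1$, in suitable coordinates, shows that
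\begin{equation}\label{eq:slab}
h(\Omega)\ge 2/w\qquad\text{whenever $\Omega$ lies in a slab of width $w$}.
\end{equation}

The construction below follows that of \cite{Fattah}, with slabs in place of spherical shells. This avoids the Cheeger problem for annuli.

\begin{proof}[Proof of Theorem \ref{thm:open}]
Let $\Omega\in\mathcal O_1^m$. Then $h(\Omega)\ge h_0$, and $D(\Omega)\ge d_0$ by the isodiametric inequality. If $D(\Omega)=d_0$, the closed convex hull of $\Omega$ is a ball of unit volume, by the equality case of that inequality. If $h(\Omega)=h_0$, a Cheeger set of $\Omega$ (which exists by compactness in $BV$) has unit volume and gives equality in the isoperimetric inequality. In both cases the open set $\Omega$ differs from a ball by a null set, whence $(D(\Omega),h(\Omega))=(d_0,h_0)$. The open ball realizes this point.

Now let $x>d_0$ and $y>h_0$, so that $r:=m/y<d_0/2$. For $0\le s\le1/y$, consider the open sets
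\[
G_s:=\Bigl\{z:\ r+s<|z|<\tfrac x2,\ \ \dist\bigl(z_1,\tfrac2y\mathbb Z\bigr)<\tfrac1y-s\Bigr\},
\qquad
\Omega_s:=\{|z|<r\}\cup G_s.
\]
The volume of $\Omega_s$ goes continuously from $(x/d_0)^m>1$ to $(2r/d_0)^m<1$. Fix $s\in(0,1/y)$ with $|\Omega_s|=1$. Then $G_s\ne\emptyset$, so $r+s<x/2$, and $\pm\rho e_2\in G_s$ for $r+s<\rho<x/2$. Hence $D(\Omega_s)=x$.

Testing with the central ball gives $h(\Omega_s)\le y$. This ball and the finitely many nonempty slices $G_s\cap\{|yz_1-2k|<1\}$, $k\in\mathbb Z$, have pairwise disjoint closures. We may thus set $V(z):=z/r$ near the ball and $V(z):=(yz_1-2k)e_1$ near the $k$-th slice. On $\overline{\Omega_s}$ we have $|V|\le1$ and $\operatorname{div}V=y$, so $h(\Omega_s)=y$.
\end{proof}

\section{Notation and three lemmas}\label{sec:lemmas}

\subsection{Background on convex bodies}\label{subsec:notation}

Convex bodies are compact, convex and have interior points, and their convergence is meant in the Hausdorff distance $d_H$. We write $B_1$ for the closed unit ball and $\omega_m:=|B_1|$. For $\lambda>0$, the map
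\[
T_\lambda:=\diag\bigl(\lambda,\lambda^{-1/(m-1)},\dots,\lambda^{-1/(m-1)}\bigr)
\]
preserves volume. The following classical results can be found in \cite{Schneider}.
\begin{itemize}
\item \emph{Brunn--Minkowski inequality.} For convex bodies $K,L$ and $t\in[0,1]$, one has $|(1-t)K+tL|^{1/m}\ge(1-t)|K|^{1/m}+t|L|^{1/m}$.
\item \emph{Steiner's formula.} For $t\ge0$, the volume $|K+tB_1|$ is a polynomial in $t$ with leading term $\omega_mt^m$ and derivative $P(K+tB_1)$.
\item \emph{John's theorem.} Every convex body has a translate $K$ such that $E\subset K\subset mE$ for some ellipsoid $E$ centered at the origin.
\item \emph{Compactness.} Volume and diameter are continuous on compact convex sets. Hence, by Blaschke's selection theorem, a sequence in $\mathcal K_1^m$ with bounded diameters has, after translations, a subsequence converging in $\mathcal K_1^m$.
\end{itemize}

The functional $h$ is invariant under rigid motions, nonincreasing under inclusion, and satisfies $h(tK)=h(K)/t$. It is therefore continuous on convex bodies: if $\rho B_1\subset K$ and $d_H(K,L)\le\varepsilon\rho$ with $\varepsilon<1$, a comparison of support functions gives $(1-\varepsilon)K\subset L\subset(1+\varepsilon)K$.

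Finally, here are the two quoted facts on the Cheeger problem.
\begin{enumerate}[label=\textnormal{(C\arabic*)}]
\item\label{C1} Every convex body $K$ contains a convex body $C$ with $P(C)/|C|=h(K)$ \cite[Theorem~1]{AC}.
\item\label{C2} Let $K$ be a planar convex body and $K_{-r}:=\{z:z+rB_1\subset K\}$. Then $|K_{-r}|=\pi r^2$ for $r=1/h(K)$ \cite[Theorem~1]{KLR}. Consequently, $|K_{-r}|\ge\pi r^2$ for $0<r\le1/h(K)$.
\end{enumerate}

\subsection{Paths with prescribed volume and diameter}

The next lemma is the key step.

\begin{lemma}\label{lem:path}
Let $K,L\in\mathcal K_1^m$. There is a continuous path $(K_t)_{t\in[0,1]}$ in $\mathcal K_1^m$, from $K$ to a congruent copy of $L$, such that
\[
D(K_t)=(1-t)D(K)+tD(L)\qquad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Call the right-hand side $x_t$. Choose coordinates in which $0,D(K)e_1\in K$, and move $L$ rigidly so that $0,D(L)e_1\in L$. The body $M_t:=(1-t)K+tL$ contains $0$ and $x_te_1$. Moreover, $D(M_t)\le x_t$ by the triangle inequality, and $|M_t|\ge1$ by the Brunn--Minkowski inequality. Set
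\[
s_t:=|M_t|^{-1/(m-1)}\le1,\qquad K_t:=\diag(1,s_t,\dots,s_t)\,M_t .
\]
Then $K_t$ has unit volume, depends continuously on $t$, and satisfies $K_0=K$ and $K_1=L$. The map $\diag(1,s_t,\dots,s_t)$ does not increase distances and fixes $0$ and $x_te_1$. Hence $D(K_t)=x_t$.
\end{proof}

\subsection{Perturbations of the Cheeger constant}

We first show how to decrease $h$. The second case of the proof is the known monotonicity of the isoperimetric quotient along parallel bodies, see \cite{RSG}.

\begin{lemma}\label{lem:min}
If $K\in\mathcal K_1^m$ is not a ball, then every neighborhood of $K$ in $\mathcal K_1^m$ contains a body $L$ with $h(L)<h(K)$.
\end{lemma}

\begin{proof}
By scaling, it suffices to find convex bodies $L_t$, converging to $K$ as $t\to0^+$, with $|L_t|^{1/m}h(L_t)<h(K)$. Let $C$ be given by \ref{C1}.

If $C\ne K$, take $L_t:=(1-t)K+tC$ with $0<t<1$. Comparing support functions, we see that $C\subset L_t\subsetneq K$. Thus $h(L_t)=h(K)$ and $|L_t|<1$, as required.

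If $C=K$, take $L_t:=K+tB_1$. The function $\varphi(t):=|L_t|^{1/m}$ is concave by the Brunn--Minkowski inequality, so
\[
|L_t|^{1/m}h(L_t)\le|L_t|^{1/m-1}P(L_t)=m\varphi'(t)\le m\varphi'(0)=P(K)=h(K).
\]
If equality held throughout for some $t>0$, then $\varphi$ would be affine on $[0,t]$, that is, $|K+sB_1|=(1+sP(K)/m)^m$ for $s\in[0,t]$. Comparing the leading coefficients of these polynomials gives $P(K)=m\omega_m^{1/m}=P(B)$, which is impossible since $K$ is not a ball.
\end{proof}

In the plane, $h$ can be increased by a linear map. Faifman and Polterovich \cite[Proposition~2.19]{FP} deduced from \ref{C2} that $\log h(T_\lambda K)$ is a convex function of $\log\lambda$, which implies the non-strict form of the next lemma. We need the strict form, and prove it directly from the same starting point.

\begin{lemma}\label{lem:max}
For every planar convex body $K$ and every $\lambda>1$,
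\[
h(K)<\max\bigl\{h(T_\lambda K),\,h(T_\lambda^{-1}K)\bigr\}.
\]
\end{lemma}

\begin{proof}
Denote the maximum by $1/r$ and write $T:=T_\lambda=\diag(\lambda,\lambda^{-1})$. Observe that
\[
\tfrac12(T+T^{-1})=c\,\mathrm{Id},\qquad c:=\tfrac12(\lambda+\lambda^{-1})>1 .
\]
By \ref{C2}, the convex bodies $A:=T^{-1}\bigl((TK)_{-r}\bigr)$ and $A':=T\bigl((T^{-1}K)_{-r}\bigr)$ have area at least $\pi r^2$. By the Brunn--Minkowski inequality, so does $M:=\frac12(A+A')$.

For $a\in A$, $a'\in A'$ and $v\in B_1$, the points $a+rT^{-1}v$ and $a'+rTv$ lie in $K$, and hence so does their midpoint $\frac12(a+a')+crv$. Thus $M+crB_1\subset K$, and
\[
|K_{-r}|\ge|M+(c-1)rB_1|>|M|\ge\pi r^2.
\]
If $\rho:=1/h(K)$ were at most $r$, then \ref{C2} would give $|K_{-r}|\le|K_{-\rho}|=\pi\rho^2\le\pi r^2$. Therefore $h(K)<1/r$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}: convex bodies}\label{sec:convex}

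For $x\ge d_0$, the class $\{K\in\mathcal K_1^m:D(K)=x\}$ contains the ellipsoid $T_{x/d_0}B$. By compactness and the continuity of $h$, the extrema $f(x)$ and $g(x)$ are finite and attained.

\subsection{The boundary functions}

We establish assertions (v), (ii), (iii), (iv) and (vi), in this order.

\begin{proposition}[Growth]\label{prop:growth}
On $[d_0,+\infty)$, the ratios $f(x)/x^{1/(m-1)}$ and $g(x)/x^{m-1}$ lie between two positive constants depending only on $m$.
\end{proposition}

\begin{proof}
Let $K\in\mathcal K_1^m$ have diameter $x$, and let $a_1\le\dots\le a_m$ be the semi-axes of the ellipsoid in John's theorem. Then $K$ contains a ball of radius $a_1$ and lies in a slab of width $2ma_1$. Using \eqref{eq:slab}, we get
\[
\frac1{ma_1}\le h(K)\le\frac m{a_1},\qquad 2a_m\le x\le2ma_m,\qquad m^{-m}\le\omega_m\,a_1\cdots a_m\le1 .
\]
Since $a_1^{m-1}a_m\le a_1\cdots a_m\le a_1a_m^{m-1}$, it follows that $c_mx^{1/(m-1)}\le h(K)\le C_mx^{m-1}$.

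For the opposite bounds, put $\mu:=x/d_0$. The ellipsoids $T_\mu B$ and $T_{\mu^{1-m}}B$ both have diameter $x$. The first contains $\mu^{-1/(m-1)}B$, and the second lies in a slab of width $\mu^{1-m}d_0$. Hence $f(x)\le h_0\,\mu^{1/(m-1)}$ and $g(x)\ge(2/d_0)\,\mu^{m-1}$.
\end{proof}

\begin{proposition}[Continuity and monotonicity]\label{prop:boundary}
Assertions \textnormal{(ii)}, \textnormal{(iii)} and \textnormal{(iv)} of Theorem~\ref{thm:convex} hold.
\end{proposition}

\begin{proof}
(ii) Let $x_n\to x$ in $[d_0,+\infty)$, and let $K\in\mathcal K_1^m$ have diameter $x$. Apply Lemma~\ref{lem:path} once with $L=B$ and once with a body $L$ of diameter $x+1$. For large $n$, one of the two paths contains a body $K_n$ of diameter $x_n$, where we take $K_n=K$ if $x_n=x$. Since the diameter is affine along the paths, $K_n\to K$. As $f(x_n)\le h(K_n)\le g(x_n)$, choosing $K$ optimal for $f(x)$, and then for $g(x)$, yields
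\[
\limsup f(x_n)\le f(x),\qquad\liminf g(x_n)\ge g(x).
\]
Conversely, let $L_n$ be optimal for $f(x_n)$, or for $g(x_n)$. After translations, every subsequence of $(L_n)$ has a further subsequence converging to a body of $\mathcal K_1^m$ with diameter $x$. So all limit points of $h(L_n)$ belong to $[f(x),g(x)]$. This gives $\liminf f(x_n)\ge f(x)$ and $\limsup g(x_n)\le g(x)$.

\smallskip
(iii) Fix $a\ge d_0$. Being continuous and tending to $+\infty$ by Proposition~\ref{prop:growth}, the function $f$ attains its minimum over $[a,+\infty)$. Suppose it does so at some $x>a$, and let $K$ be optimal for $f(x)$. Since $x>d_0$, the body $K$ is not a ball. Lemma~\ref{lem:min} provides $L\in\mathcal K_1^m$ with $D(L)>a$ and $f(D(L))\le h(L)<f(x)$, a contradiction. Thus $f(a)<f(x)$ for all $x>a$.

\smallskip
(iv) Let $m=2$ and fix $b>d_0$. Suppose that $g$ attains its maximum over $[d_0,b]$ at some $x<b$, and let $K$ be optimal for $g(x)$. For $\lambda>1$ close to $1$, both bodies $T_\lambda^{\pm1}K\in\mathcal K_1^2$ have diameter in $[d_0,b]$. By Lemma~\ref{lem:max}, one of them has Cheeger constant larger than $g(x)$, a contradiction. Thus $g(x)<g(b)$ for all $x\in[d_0,b)$.
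\end{proof}

For (vi) we use the same ellipsoids as \cite{Fattah}, but there is no need to expand their perimeter.

\begin{proposition}[Behavior near the ball]\label{prop:ball}
As $x\to d_0^+$, one has $f(x)-f(d_0)=O\bigl((x-d_0)^2\bigr)$. In particular, $f'_+(d_0)=0$.
\end{proposition}

\begin{proof}
The function $p(\lambda):=P(T_\lambda B)$ is smooth on $(0,+\infty)$ by the area formula, and minimal at $\lambda=1$ by the isoperimetric inequality. Hence $p'(1)=0$. By \eqref{eq:FK}, we have $f\ge f(d_0)=p(1)$. Since $h(T_\lambda B)\le p(\lambda)$, we obtain, as $\lambda\to1^+$,
\[
0\le f(\lambda d_0)-f(d_0)\le p(\lambda)-p(1)=O\bigl((\lambda-1)^2\bigr).\qedhere
\]
\end{proof}

\subsection{Filling the diagram}

Only assertion (i) remains.

\begin{proposition}\label{prop:fill}
For every $x\ge d_0$, one has $\{h(K):K\in\mathcal K_1^m,\ D(K)=x\}=[f(x),g(x)]$.
\end{proposition}

\begin{proof}
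Apply Lemma~\ref{lem:path} to bodies $K$ and $L$ that are optimal for $f(x)$ and $g(x)$. Every $K_t$ has unit volume and diameter $x$, and the continuous function $t\mapsto h(K_t)$ takes all values between $f(x)$ and $g(x)$. The other inclusion holds by definition.
\end{proof}

Since $D\ge d_0$ on $\mathcal K_1^m$, this proves (i) and completes the proof of Theorem~\ref{thm:convex}. The topological statements of \cite{Fattah} follow.

\begin{corollary}
The set $\mathcal D_m$ is closed and contractible, hence simply connected. Its vertical sections are intervals, and so are its horizontal sections when $m=2$.
\end{corollary}

\begin{proof}
By (i) and (ii), $\mathcal D_m$ is closed and deformation retracts along its vertical sections onto the graph of $f$, which is homeomorphic to a half-line. The horizontal section at height $y$ is $\{f\le y\}\cap\{g\ge y\}$, which for $m=2$ is an interval by (iii) and (iv).
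\end{proof}

\begin{remark}
The proofs of (i) and (ii) use only that $h$ is continuous on $\mathcal K_1^m$ and invariant under rigid motions. These two assertions therefore hold for every such functional, for instance the perimeter or the first Dirichlet eigenvalue. As in \cite{Fattah}, the monotonicity of $g$ for $m\ge3$ is left open. It would follow from an extension of Lemma~\ref{lem:max} to higher dimensions; compare \cite[Conjecture~2.20]{FP}.
\end{remark}

\end{document}
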